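# Consistent Online Submodular Maximization: The Optimal Trade-off for Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

A player repeatedly chooses an independent set of a matroid of rank $k$, and collects a monotone submodular utility whose marginal values are at most one. We determine, up to logarithmic factors, what it costs her to change the set only $S$ times in $T$ rounds. For every matroid we give a polynomial-time algorithm with $(1-1/e)$-regret $\tilde O(k\sqrt T+kT/S)$. Thus $\sqrt T$ updates suffice for regret $\tilde O(k\sqrt T)$, however large the rank. On matroids of size polynomial in $T$, we show that neither term, nor the ratio $1-1/e$, can be improved, even with unlimited computation. The main tool is a new online exchange theorem for matroid polytopes.

## 1 INTRODUCTION

Sensor placement, caching and recommendation all ask for a good set of items under a changing objective with diminishing returns. No-regret algorithms for such problems typically propose a new set in every round, although each redeployment has a cost.

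Karimi, Krause, Lattanzi and Vassilvitskii (2019) asked how approximate regret trades off against *consistency*, the number of updates. For a matroid constraint they obtained $1/2$-regret $O(T^{1-\varepsilon/2})$ with $O(T^{(1+\varepsilon)/2})$ updates, and left open whether this can be improved. Their method needs linearly many updates to reach regret $\sqrt T$.

We find the optimal trade-off. The table compares it with existing techniques, for $S$ expected updates and marginal values at most one. Logarithmic factors are omitted.

| Method | Ratio | Regret | Time |
|---|---|---|---|
| Karimi et al. (2019) | $1/2$ | $\mathrm{poly}(n)\,T^{3/2}/S$ | polynomial |
| Boosted mirror ascent on $S$ blocks | $1-1/e$ | $kT/\sqrt S$ | polynomial |
| Shrinking Dartboard over all bases | $1$ | $k^{3/2}\sqrt T+k^2T/S$ | exponential |
| **Theorem 6** | $1-1/e$ | $k\sqrt T+kT/S$ | polynomial |

For linear utilities the same algorithm achieves this bound with ratio $1$.

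Our algorithm keeps a fractional solution fixed during each block of rounds. It recovers what this inertia loses through rare, short bursts in the direction of the recent gradients. The difficulty is that a burst must stay in a polytope with exponentially many facets, many of which may be very close. For general constraints this obstacle is real, and the rate $T/\sqrt S$ cannot be beaten (Proposition 9).

For matroids we prove that the obstacle disappears. One can maintain online a reference point from which *every* base is reached by exchanges that rarely cross its nearly tight constraints (Theorem 2). The algorithm learns these exchanges instead of the base.

Theorem 7 gives the matching lower bound. Its instances have rank polynomially large in $T$. It therefore shows that our guarantee is optimal among bounds of the form $k\cdot\mathrm{polylog}(nT)\cdot R(S,T)$. We make no optimality claim for fixed $k$ and $T\to\infty$.

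### 1.1 Related Work

Online submodular maximization was introduced by Streeter and Golovin (2008) and extended to matroids by Golovin et al. (2014). Harvey et al. (2020) sharpened the regret when the whole utility, rather than each marginal, is bounded by one. These works do not limit updates. We obtain the ratio $1-1/e$ from the boosted gradient of Zhang et al. (2022), which descends from Filmus and Ward (2014).

Playing in blocks goes back to Merhav et al. (2002). The rate $T/S$ is known for experts and linear losses (Kalai and Vempala, 2005; Geulen et al., 2010; Altschuler and Talwar, 2018), and for convex losses (Sherman and Koren, 2021; Agarwal et al., 2023). On matroids these bounds lose a further polynomial factor in $k$ or $n$, even for linear utilities. A separate line of work studies consistency for one fixed submodular function whose elements arrive over time (Dütting et al., 2024; Fu et al., 2026).

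Several earlier ideas enter our proofs. Inequality (9) is a one-sided variant of Razborov's (1992) argument on submodular complexity measures. The dyadic expansion in Lemma 3 is in the spirit of Peligrad and Utev (2005), and moving comparators are handled as in Herbster and Warmuth (2001). Our lower bound plants many optima in the hard function of Nemhauser and Wolsey (1978). Such multi-peak functions were introduced by Dobzinski and Vondrák (2013), and we need a version whose gap is $1-1/e$.

## 2 PRELIMINARIES

Fix a matroid on a ground set $V$ of size $n\ge2$, with rank function $r$ and rank $k\ge1$. A *utility* is a monotone submodular $f:2^V\to\mathbb R_+$ with $f(\emptyset)=0$ and $f(\{v\})\le1$ for all $v$.

An oblivious adversary fixes utilities $f_1,\dots,f_T$. In round $t$ the player picks an independent set $Y_t$, and then receives a value oracle for $f_t$. Her $\beta$-regret and consistency cost are
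$$\mathcal R_T^\beta=\beta\max_{O\text{ base}}\sum_{t=1}^Tf_t(O)-\sum_{t=1}^Tf_t(Y_t),\qquad \kappa_T=\sum_{t=2}^T\mathbf 1[Y_t\ne Y_{t-1}].$$
We write $\beta_0=1-1/e$ and $x(A)=\sum_{v\in A}x_v$. The symbols $\vee,\wedge$ denote coordinatewise maximum and minimum.

**Matroid Polytopes** Let $P$ be the convex hull of the indicator vectors of the bases. We use three standard facts.

- **(M1)** The function $\Psi(h)=\max_{x\in P}\langle h,x\rangle$ is computed by the greedy algorithm. It is sublinear, with $\Psi(1_A)=r(A)$ and $\Psi(h\vee h')+\Psi(h\wedge h')\le\Psi(h)+\Psi(h')$ (Edmonds, 1970).
- **(M2)** Given $y\in\mathbb R^V$, one can find in polynomial time a set $A$ maximizing $y(A)-r(A)$, and a point $\pi\le y_+$ of the independent set polytope with $\|y_+-\pi\|_1=y(A)-r(A)$ (Edmonds, 1970; Cunningham, 1984).
- **(M3)** Given such a $\pi$, one can sample in polynomial time an independent set $Y$ such that, for every submodular $f$, $\mathbb Ef(Y)$ is at least the multilinear extension of $f$ at $\pi$ (Călinescu et al., 2011; Chekuri et al., 2010).

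**Boosted Gradient** For $y\in\mathbb R_+^V$, let $R_y$ contain each $v$ independently with probability $1-e^{-y_v}$. For a utility $f$ put
$$F(y)=\mathbb Ef(R_y),\qquad g(y)=\int_0^1e^{a-1}\nabla F(ay)\,da .$$
Then $\partial_vF(y)=\mathbb E[f(R_y\cup\{v\})-f(R_y)]\in[0,1]$, and all second derivatives of $F$ are nonpositive. By monotonicity, the set in (M3) has $\mathbb Ef(Y)\ge F(\pi)$. Part (i) below is the inequality of Zhang et al. (2022).

**Lemma 1.** *(i) For all $O\subseteq V$ and $y\ge0$, $\ F(y)\ge\beta_0f(O)-\langle g(y),1_O-y\rangle$.*

*(ii) If $y,y'\ge b$ for a positive vector $b$, then*
$$\sum_vb_v\big(g_v(y)-g_v(y')\big)^2\le\sum_v(y_v-y'_v)^2/b_v .$$

*Proof.* Let $\varphi(a)=F(ay)$. Submodularity and monotonicity give $\langle\nabla F(ay),1_O-y\rangle\ge f(O)-\varphi(a)-\varphi'(a)$. Multiplying by $e^{a-1}$ and integrating gives (i).

The negated Jacobian $K(y)$ of $g$ is symmetric and entrywise nonnegative, and
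$$(K(y)y)_v=-\int_0^1ae^{a-1}\tfrac{d}{da}\partial_vF(ay)\,da\le\partial_vF(0)\le1 .$$
So its average $\bar K$ over the segment $[y,y']$ satisfies $\bar Kb\le\mathbf 1$. With $\Delta=y-y'$, Cauchy–Schwarz gives $(\bar K\Delta)_v^2\le\sum_u\bar K_{vu}\Delta_u^2/b_u$. Multiply by $b_v$, sum over $v$, and use $\bar Kb\le\mathbf 1$ again. □

**Flows and Tests** A *flow* $\phi$ assigns a weight $\phi_{uv}\ge0$ to each ordered pair of distinct elements, the amount of $u$ exchanged for $v$. Its net effect is $\partial\phi=\sum\phi_{uv}(1_v-1_u)$. The adjoint map is $(\partial^\top h)_{uv}=h_v-h_u$. For vectors indexed by pairs, let $\langle a,b\rangle_\phi=\sum_e\phi_ea_eb_e$, with norm $\|\cdot\|_\phi$.

A *test* is a pair $\tau=(A,U)$ of subsets of $V$. It probes the rank constraint of $A$ and the nonnegativity constraints of $U$. Its *slack* is
$$s_\tau(x)=r(A)-x(A)+x(U),$$
which is nonnegative on $P$. The test *separates* distinct $u,v$ if exactly one of them is in $A$, or at least one is in $U$. Not being separated is an equivalence relation. Let $\operatorname{sep}_\tau(\phi)$ be the total weight of the separated pairs.

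## 3 THE BURST ALGORITHM

The algorithm uses the following theorem as a subroutine. Set
$$H=\lfloor\log_2T\rfloor+1,\qquad\Gamma=8H(9\ln n+4)\log_2n .$$

**Theorem 2 (Online exchange).** *There is a procedure that reads tests $\tau_0,\dots,\tau_{N-1}$, where $N\le T$, and outputs after the first $t$ of them a point $z_t\in\mathbb R^V$ with $z_t(V)=k$, such that the following holds. For every $X\in P$ there are flows $\phi_t$ with $z_t+\partial\phi_t=X$ and*
$$\|\phi_0\|_1+\sum_{t<N}\Big(\|\phi_{t+1}-\phi_t\|_1+\operatorname{sep}_{\tau_t}(\phi_t)\Big)\le\Gamma\Big(k+\sum_{t<N}s_{\tau_t}(X)\Big).$$
*The flow $\phi_t$ depends only on $X$ and the first $t$ tests, and its entries are at most $\Gamma n^2$.*

The algorithm represents its solution as $z+\partial\phi$ and learns $\phi$ by multiplicative updates. A burst rescales the entries of $\phi$, so it barely moves across a constraint that $\phi$ barely crosses. Violated constraints become tests, and flow across them is penalized.

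Choose a block length $B=2^J$ with $2\le B\le T$, and pad the last block with zero utilities. For $0\le j\le J$, cut each block into $2^j$ equal intervals of *depth* $j$. An interval $I$ is a *right* interval if it is the second half of another one, and then $I^-$ denotes the first half. Put
$$\gamma=\frac1{8\Gamma},\qquad M=4\Gamma n^2T,\qquad\Lambda=\ln M,$$
$$\eta=\min\Big\{\sqrt{\tfrac\Lambda T},\ \tfrac{\gamma}{480JB}\Big\},\qquad\eta_j=6\eta\Big(1+\frac{j-1}J\Big),\qquad q=\frac{\eta B}{3\Lambda\Gamma}.$$
Products and exponentials of vectors are taken entrywise.

**Algorithm 1 (BURST).** Start with $z=z_0$ and $\phi\equiv1/M$. In each block:

1. Set $x=z+\partial\phi$ and $d_v=\sum_u(\phi_{uv}+\phi_{vu})$. For any vector $y$, write $\tilde y=y\vee\gamma d$.
2. Activate each right interval of depth $j$ independently with probability $2^{-j}$.
3. In each round $t$ of the block:
   - Let $w_t$ be the sum of $2^j\eta_j\sum_{s\in I^-}h_s$ over the active intervals $I\ni t$, where $j$ is the depth of $I$. Set $y_t=x+\partial(\phi\,w_t)$.
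   - Obtain $A_t,\pi_t$ from $y_t$ by (M2). Set $U_t=\{v:y_{t,v}<\gamma d_v\}$ and $\tau_t=(A_t,U_t)$.
   - If $t$ starts the block or $y_t\ne y_{t-1}$, draw $Y_t$ from $\pi_t$ by (M3). Otherwise keep $Y_t=Y_{t-1}$.
   - Play $Y_t$. Then set $h_t=\partial^\top g_t(\tilde x)$ and $h'_t=\partial^\top g_t(\tilde y_t)$.
4. Let $\tau$ be the test of this block that maximizes $3\gamma\operatorname{sep}_\tau(\phi)-s_\tau(x)$. Let $c$ be the gradient of the affine function
$$\ell(\phi')=s_\tau(z+\partial\phi')-4\gamma\operatorname{sep}_\tau(\phi').$$
5. Set $G=\sum_th'_t+2Bc$. Replace $\phi$ by $\phi\,e^{\eta G}$, clipped entrywise to $[1/M,M]$.
6. With probability $q$, pass $\tau$ to the procedure of Theorem 2 and replace $z$ by its output.

**Analysis** We first bound the regret of one block (Proposition 4). We then prove Theorem 2. Summing over blocks gives the trade-off (Theorem 6). Expectations such as $g_t$ are assumed to be computed exactly until the last step of that proof.

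### 3.1 Regret

Fix a block and condition on the history before it. Then $z$, $\phi$ and all the $h_t$ of the block are fixed, since the adversary is oblivious. Let $\Omega=\sum_t\|w_t\|_\phi^2$. The next lemma shows that the bursts earn the squared norm of the block's gradient, even after paying for their own variance.

**Lemma 3.**
$$\mathbb E\Big[\sum_t\langle h_t,w_t\rangle_\phi-\frac5\gamma\Omega\Big]\ge3\eta\Big\|\sum_th_t\Big\|_\phi^2-6\eta\sum_t\|h_t\|_\phi^2 .$$

*Proof.* Write $h_I=\sum_{t\in I}h_t$, and let $\mathcal E_j$ be the sum of $\|h_I\|_\phi^2$ over the intervals of depth $j$. Summing $2\langle h_{I^-},h_I\rangle_\phi$ over the right intervals of depth $j$ gives $\mathcal E_{j-1}-\mathcal E_j$. Hence
$$\mathbb E\sum_t\langle h_t,w_t\rangle_\phi=\sum_{j=1}^J\frac{\eta_j}2(\mathcal E_{j-1}-\mathcal E_j)=3\eta\,\mathcal E_0-6\eta\,\mathcal E_J+\frac{3\eta}J\sum_{j=1}^J\mathcal E_j .$$
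Each $w_t$ has the form $\sum_j\xi_jv_j$, with fixed vectors $v_j$ and independent bits $\xi_j$ of mean $2^{-j}$. Its variance and the squared norm of its mean are each at most $\sum_j2^{-j}\|v_j\|_\phi^2$. An interval of depth $j$ has $B2^{-j}$ rounds, and $\eta_j\le12\eta$, so
$$\mathbb E\Omega\le2B\sum_{j=1}^J\eta_j^2\mathcal E_j\le288\,\eta^2B\sum_{j=1}^J\mathcal E_j .$$
The claim follows from $\eta B\le\gamma/(480J)$. □

**Proposition 4.** *Let $O$ be a base and $\phi^\star$ a flow with $z+\partial\phi^\star=1_O$. Put $\Delta=\langle G,\phi^\star-\phi\rangle-\eta\|G\|_\phi^2$. Then, summing over the block,*
$$\mathbb E\sum_t\big(\beta_0f_t(O)-f_t(Y_t)\big)\le\mathbb E\big[\Delta-2B\ell(\phi^\star)\big]+\frac{3\eta kB}\gamma .$$

*Proof.* Define the infeasibility of $y_t$ as
$$p_t=\|\tilde y_t-y_t\|_1+\big(y_t(A_t)-r(A_t)\big)=\gamma\,d(U_t)-s_{\tau_t}(y_t).$$
Both terms of the first expression are nonnegative, and $\|\tilde y_t-\pi_t\|_1\le p_t$.

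The rounding does not affect the rest of the algorithm. Averaged over the rounding alone, $f_t(Y_t)$ is therefore at least $F_t(\pi_t)\ge F_t(\tilde y_t)-p_t$. By Lemma 1(i), and since $g_t\ge0$ and $\tilde y_t\ge y_t$, the regret of round $t$ is at most
$$p_t+\langle g_t(\tilde y_t),1_O-y_t\rangle=p_t+\langle h'_t,\phi^\star-\phi\rangle-\langle h'_t,w_t\rangle_\phi .\tag{1}$$

We need four estimates. First, every $a\in\mathbb R^V$ satisfies $\|\partial^\top a\|_\phi^2\le2\sum_vd_va_v^2$. Cauchy–Schwarz gives $\sum_v(y_t-x)_v^2/d_v\le2\|w_t\|_\phi^2$, and $|\tilde y_t-\tilde x|\le|y_t-x|$ entrywise. So Lemma 1(ii) with $b=\gamma d$ yields
$$\|h'_t-h_t\|_\phi\le\tfrac2\gamma\|w_t\|_\phi .\tag{2}$$

Second, $d(U_t)\le2\operatorname{sep}_{\tau_t}(\phi)$. The vector $\partial^\top(1_{U_t}-1_{A_t})$ has entries in $[-2,2]$ and vanishes on the pairs that $\tau_t$ does not separate. From $2|w|\le\gamma+w^2/\gamma$ we get
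$$|s_{\tau_t}(y_t)-s_{\tau_t}(x)|\le\gamma\operatorname{sep}_{\tau_t}(\phi)+\|w_t\|_\phi^2/\gamma .$$
Thus $p_t\le3\gamma\operatorname{sep}_{\tau_t}(\phi)-s_{\tau_t}(x)+\|w_t\|_\phi^2/\gamma$. By the choice of $\tau$,
$$\sum_tp_t\le-B\ell(\phi)-B\gamma\operatorname{sep}_\tau(\phi)+\Omega/\gamma .\tag{3}$$

Third, $h_t$ has entries in $[-1,1]$ and $y_t(V)=k$, so
$$\|h_t\|_\phi^2\le\frac{d(V)}2\le\frac{\tilde y_t(V)}{2\gamma}\le\frac{k+p_t}{2\gamma}.\tag{4}$$

Fourth, $c$ has entries in $[-3,3]$ and vanishes on the pairs that $\tau$ does not separate. Together with (2), this gives
$$\|G\|_\phi^2\le3\Big\|\sum_th_t\Big\|_\phi^2+\frac{12B}{\gamma^2}\Omega+108B^2\operatorname{sep}_\tau(\phi).\tag{5}$$

Now sum (1) over the block. Substitute $\sum_th'_t=G-2Bc$ in the middle term, and apply (2) to the last term. The sum is at most $\Delta-2B\ell(\phi^\star)$ plus
$$\sum_tp_t+2B\ell(\phi)+\eta\|G\|_\phi^2-\sum_t\langle h_t,w_t\rangle_\phi+\frac2\gamma\Omega .\tag{6}$$
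By (3), (5) and $\eta B\le\gamma/480$, expression (6) is at most
$$-\sum_tp_t+3\eta\Big\|\sum_th_t\Big\|_\phi^2-\sum_t\langle h_t,w_t\rangle_\phi+\frac5\gamma\Omega .\tag{7}$$
By Lemma 3 and (4), the expectation of (7) is at most $\mathbb E\sum_t\big(3\eta(k+p_t)/\gamma-p_t\big)\le3\eta kB/\gamma$. □

### 3.2 Exchange Flows

In this section $t$ indexes tests. The first $t$ tests partition $V$ into *atoms*, the classes of elements that none of them separates. Call this partition $\Pi_t$.

If all tests are exactly tight at $X$, uncrossing determines the mass of $X$ on each atom. The next lemma is a robust, online form of this fact. Let $\omega_t=\sum_{s<t}(1_{A_s}-1_{U_s})$, and let $R_t$ be the union of a uniformly random subfamily of $\Pi_t$. For $C\in\Pi_t$ define
$$a_t(C)=\mathbb E\big[\Psi(\omega_t+1_{R_t\cup C})-\Psi(\omega_t+1_{R_t\setminus C})\big]\in[0,k].\tag{8}$$

**Lemma 5.** *Let $X\in P$ and $L=\sum_ts_{\tau_t}(X)$. If the atoms $C_j\in\Pi_{t_j}$ are pairwise disjoint, then*
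$$\sum_j|X(C_j)-a_{t_j}(C_j)|\le4L .$$

*Proof.* Let $D(h)=\Psi(h)-\langle h,X\rangle$. This function is nonnegative and sublinear, satisfies the lattice inequality in (M1), and is unchanged when a constant is added to $h$.

*Splitting.* Let $\omega$ be fixed, and let $\xi,\xi'$ be independent copies of a random vector in $[0,1]^V$. Let $\xi^A$ equal $\xi$ on $A$ and $\xi'$ elsewhere. We claim that
$$\mathbb ED(\omega+1_A+\xi^A)\le\mathbb ED(\omega+\xi)+D(1_A).\tag{9}$$
Take $h=\omega+\xi+2\cdot1_A$ and $h'=\omega+\xi'+\mathbf 1$. Then $h\ge h'$ on $A$ and $h\le h'$ elsewhere. So both $(h\vee h')-\mathbf 1$ and $h\wedge h'$ are distributed as $\omega+1_A+\xi^A$. Also $\mathbb E[D(h)+D(h')]\le2\,\mathbb ED(\omega+\xi)+2D(1_A)$. The lattice inequality now gives (9).

Suppose $\xi$ is constant on each atom of $\Pi_t$ and independent across atoms. Apply (9) to $A_t$, and then to $V\setminus\{v\}$ for each $v\in U_t$. Up to a constant, this turns $\omega_t$ into $\omega_{t+1}$. The new random vector is constant on the atoms of $\Pi_{t+1}$ and independent across them, and each atom inherits the law of its parent. Since $D(1_A)=r(A)-X(A)$ and $D(1_{V\setminus\{v\}})\le X_v$, the potential $\mathbb ED(\omega_t+\xi)$ grows by at most $s_{\tau_t}(X)$.

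*Freezing.* Start with one fair bit shared by all of $V$, so that the potential is zero. Process the tests as above. In addition, whenever $X(C_j)>a_{t_j}(C_j)$, fix the value on $C_j$ to $1$ at time $t_j$.

Just before this happens, $C=C_j$ carries a fair bit, because it is disjoint from the atoms frozen earlier. Let $\xi^0$ be the current vector with that bit set to $0$, and let $t=t_j$. Freezing changes the potential by
$$\tfrac12\Big(\mathbb E\big[\Psi(\omega_t+\xi^0+1_C)-\Psi(\omega_t+\xi^0)\big]-X(C)\Big).$$
We can couple $\xi^0\ge1_{R_t\setminus C}$, with both vectors vanishing on $C$. By the lattice inequality, the expectation above is at most $a_t(C)$. So the potential drops by at least $\frac12(X(C)-a_t(C))$. As it stays nonnegative,
$$\sum_j\big(X(C_j)-a_{t_j}(C_j)\big)_+\le2L .$$

For the negative parts, run the process again, freezing the atoms with $X(C_j)<a_{t_j}(C_j)$ to $0$. The change of potential has the opposite sign, and now $\xi^0\le1_{R_t\setminus C}$. The same bound follows. □

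*Proof of Theorem 2.* Pad the sequence to length $2^H$ with tests $(\emptyset,\emptyset)$, which have zero slack.

*The procedure.* For $0\le i\le H$, cut time into *windows* of level $i$ and length $2^i$. Let $\Pi^i_t$ be the partition induced by the tests that precede $t$ in its level-$i$ window. Let $\Pi_t^{H+1}$ consist of the singletons. Then $\Pi^0_t=\{V\}$, and each $C\in\Pi^i_t$ with $i\ge1$ lies in an atom $\bar C\in\Pi^{i-1}_t$.

In each window of level $1\le i\le H$, we maintain an estimate $\zeta(C)$ for every current atom, starting from $\zeta(V)=k$. When an atom splits, call one largest child *heavy* and the others *light*. An atom that does not split is its own heavy child. A light child gets the estimate (8), computed from the tests of this window alone. The heavy child gets the rest of its parent's estimate. At level $H+1$ we set $\zeta=0$.

Let $\mu_C$ be the uniform distribution on $C$. The procedure outputs
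$$z_t=k\mu_V+\sum_{i=1}^{H+1}\sum_{C\in\Pi^i_t}\zeta^i_t(C)\,(\mu_C-\mu_{\bar C}).$$

*The flows.* With $X(C)$ in place of $\zeta^i_t(C)$, this expression telescopes to $X$. Put
$$\epsilon^i_t(C)=X(C)-\zeta^i_t(C),\qquad\psi^i_t=\sum_{C\in\Pi^i_t}\epsilon^i_t(C)\,\mu_{\bar C}\otimes\mu_C .$$
The signed flow $\psi_t=\sum_i\psi^i_t$ then has $\partial\psi_t=X-z_t$. Obtain $\phi_t$ by deleting its diagonal and reversing its negative entries. This preserves $\partial$ and the absolute weight on separated pairs, and does not increase $\ell_1$ distances.

The flow $\phi_t$ depends only on $X$ and the first $t$ tests. A window has fewer than $n$ light atoms, so $|\epsilon^i_t(C)|\le nk$. The entries of $\phi_t$ are thus at most $2(H+1)nk\le\Gamma n^2$.

*The cost of a window.* Fix a window $W$ of level $1\le i\le H$, and let $L_W$ be the total slack of its tests at $X$. For an atom $C$, follow heavy children to the last time in $W$, and let $v(C)$ be the least element of the atom reached. Set $e_t=\sum_C\epsilon^i_t(C)1_{v(C)}$.

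This vector starts at zero. The birth of a light child $C$ of $C'$ adds $\epsilon(C)(1_{v(C)}-1_{v(C')})$ to it. Group the light atoms by their number of light ancestors. Each group is pairwise disjoint. There are at most $\log_2n$ groups, since a light child has at most half the size of its parent. By Lemma 5, the total $\ell_1$ variation $\Theta$ of $e_t$ in $W$ satisfies
$$\sum_v\max_{t\in W}|e_t(v)|\le\Theta\le8L_W\log_2n .$$

Let $C^i_t(v)$ be the atom of $\Pi^i_t$ containing $v$. Then
$$\psi^i_t=\sum_ve_t(v)\,\nu_t(v),\qquad\text{where }\ \nu_t(v)=\mu_{C^{i-1}_t(v)}\otimes\mu_{C^i_t(v)} .$$
Let $\delta^i_t(v)$ be the fraction of $C^i_t(v)$ that $\tau_t$ separates from $v$. Over a window of level $i$ we have $\prod_t(1-\delta^i_t(v))\ge1/n$, and so $\sum_t\delta^i_t(v)\le\ln n$. Since $W$ consists of two windows of level $i-1$, the quantity $\delta_t(v)=\delta^{i-1}_t(v)+\delta^i_t(v)$ sums to at most $3\ln n$ over $W$.

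If a pair is separated, then one of its members is separated from $v$. Hence $\operatorname{sep}_{\tau_t}(\nu_t(v))\le\delta_t(v)$. Inside $W$ we also have $\|\nu_{t+1}(v)-\nu_t(v)\|_1\le2\delta_t(v)$, except at the midpoint, where the distance is at most $2$.

The window therefore contributes at most:

- $\Theta$ for the changes of $e_t$;
- $(6\ln n+2)\Theta$ for the changes of $\nu_t$;
- $3\Theta\ln n$ for separation;
- $\Theta$ for resetting $\psi^i_t$ to zero when the window ends.

Summed over the windows of all $H$ levels, this is at most $\Gamma\sum_ts_{\tau_t}(X)$.

At level $H+1$, the same computation applies with the constant vector $e_t=X$, and there are no resets before time $2^H$. Including $\|\phi_0\|_1\le k$, this level contributes at most $k(1+3\ln n)\le\Gamma k$. □

### 3.3 Regret vs. Consistency Trade-off

**Theorem 6.** *For every matroid and all $1\le S\le T$, there is a randomized algorithm, using polynomially many arithmetic operations and oracle calls, such that*
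$$\mathbb E\kappa_T\le S,\qquad\mathbb E\mathcal R_T^{1-1/e}=O\Big(k\sqrt T\,\log^{7/2}(nT)+\frac{kT}S\log^9(nT)\Big).$$
*For linear utilities the same bound holds for $\mathbb E\mathcal R^1_T$.*

*Proof.* Let $B$ be the least power of two that is at least $2T\log_2(2T)/S$. If $B>T$, playing a fixed set already meets the bound. Otherwise run Algorithm 1, which has at most $2T/B$ blocks.

*Consistency.* The set changes only when a block starts or an active interval starts or ends. A block has $\sum_j2^{j-1}2^{-j}=J/2$ active intervals in expectation. So $\mathbb E\kappa_T\le(2T/B)(1+J)\le S$.

*Regret.* Let $X=1_O$ for a best base $O$. In block $b$, let $\phi^\star_b$ be the current flow of Theorem 2 with $1/M$ added to every entry. Its net effect is unchanged, and its entries lie in $[1/M,M]$. Let $\tau^b$ be the test chosen in step 4. Put $L=\sum_bs_{\tau^b}(X)$, and let $L'$ be the same sum over the tests passed on in step 6.

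Consider the nonnegative potential
$$\Xi=\sum_e\big(\phi_e+\phi^\star_e\ln(M/\phi_e)\big).$$
Since $\|\eta G\|_\infty\le7\eta B\le1$, the inequality $e^u\le1+u+u^2$ shows that multiplying $\phi$ by $e^{\eta G}$ changes $\Xi$ by at most $-\eta\Delta_b$. Clipping moves each $\phi_e$ toward the minimizer $\phi^\star_e$ of its term, so it does not increase $\Xi$. A change of $\phi^\star$ increases $\Xi$ by at most $2\Lambda$ times its $\ell_1$ length. Theorem 2 now gives
$$\eta\sum_b\Delta_b\le(1+2\Lambda)\frac{n^2}M+2\Lambda\Gamma(k+L')\le3\Lambda\Gamma(k+L').$$
The coin in step 6 is independent of $\tau^b$ and $\phi^\star_b$. In particular $\mathbb EL'=q\,\mathbb EL$, so
$$\mathbb E\sum_b\Delta_b\le\frac{3\Lambda\Gamma k}\eta+B\,\mathbb EL .\tag{10}$$
The same independence and Theorem 2 give
$$\mathbb E\sum_b\operatorname{sep}_{\tau^b}(\phi^\star_b)\le\frac\Gamma q(k+q\,\mathbb EL)+\frac{Tn^2}M\le\frac{2\Gamma k}q+\Gamma\,\mathbb EL .$$
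Using $8\gamma\Gamma=1$, we obtain
$$-2B\,\mathbb E\sum_b\ell_b(\phi^\star_b)\le-B\,\mathbb EL+\frac{2Bk}q=-B\,\mathbb EL+\frac{6\Lambda\Gamma k}\eta .\tag{11}$$
The slack terms in (10) and (11) cancel. Summing Proposition 4 over the blocks,
$$\mathbb E\mathcal R_T^{\beta_0}\le\frac{9\Lambda\Gamma k}\eta+48\,\Gamma\eta kT=O\big(\Gamma k\sqrt{\Lambda T}+\Lambda\Gamma^2JBk\big).$$
This is the stated bound. For linear utilities, let $F_t$ be the linear extension and $g_t$ its constant gradient. Lemma 1 then holds with $1$ in place of $\beta_0$, and the rest is unchanged.

*Computation.* Only the expectations (8) and $g_t$ remain to be computed. Replace them by averages of fresh samples, which lie in $[0,k]$ and $[0,1]^V$ respectively. The samples defining the $h_t$ are independent of the activations, so Lemma 3 applies conditionally on them.

The bound in Theorem 2 grows by at most $\Gamma$ times the total error in (8). The exact values of $g_t$ were used only for (1) and (2). All vectors in the algorithm have polynomially bounded entries, so these two bounds still hold up to $\mathrm{poly}(n,T)$ times the errors. With polynomially many samples, the expected regret increases by at most one. □

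## 4 LOWER BOUNDS

Symbols introduced in this section are local to it.

**Theorem 7.** *There is a constant $c>0$ with the following property. For every $T$ there is a partition matroid on $\mathrm{poly}(T)$ elements such that, for all integers $1\le S\le T$ and all $\beta\in[\beta_0,1]$, every player who guarantees $\mathbb E\kappa_T\le S$ has, on some sequence of utilities,*
$$\mathbb E\mathcal R^\beta_T\ge ck\Big(\sqrt T+\frac TS+(\beta-\beta_0)T\Big).$$

The usual random-walk argument does not give the term $\sqrt T$, because the factor $\beta_0$ absorbs the fluctuations. We must first hold the player to the ratio $\beta_0$ in every round. This takes a utility with exponentially many planted optima.

**Lemma 8.** *Let $0<\varepsilon\le1/10$ and $\rho>0$. Let $O_1,\dots,O_N$ be subsets of a finite set $Z$ whose pairwise intersections have size at most $\varepsilon^{18}\rho$. For each $\mathcal B\subseteq[N]$ there is a utility $f_{\mathcal B}$ on $Z$ such that:*

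*(a) $f_{\mathcal B}(Y)\ge\min\{|Y\cap O_j|,\rho\}-\varepsilon\rho$ for all $j\in\mathcal B$.*

*(b) If $|Y|\le2\rho$, then*
$$f_{\mathcal B}(Y)\le\rho\Big(1-e^{-|Y|/\rho}+\varepsilon+\sum_{j\in\mathcal B}t_j(Y)\Big),$$
*where the numbers $t_j(Y)\ge0$ do not depend on $\mathcal B$, and $\sum_{j=1}^Nt_j(Y)\le2$.*

*Proof.* Put $\theta=\varepsilon^2$, $\delta=\theta^9$ and $h_0=\ln(1/\theta)>2$. For $x\in[0,1]^Z$ let
$$s=\frac{x(Z)}\rho,\qquad a_j=\frac{x(O_j)}\rho,\qquad b_{jl}=\frac{x(O_j\cap O_l)}\rho\le\delta,\qquad t_j=(a_j-2\theta)_+ .$$
Let $\psi(t)=-\ln(1-t)-t$ on $[0,1-\theta]$, continued along its tangent. Let $\chi$ be a piecewise quadratic $C^1$ step that is $0$ up to $\theta$ and $1$ from $2\theta$ on, with $0\le\chi'\le2/\theta$ and $|\chi''|\le4/\theta^2$. Define
$$Q=\theta^{-2}\sum_{j<l}\chi(a_j)\chi(a_l)(\delta^2-b_{jl}^2)\ge0,\qquad H=s+\sum_{j\in\mathcal B}\psi(t_j)+Q .$$
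Let $f_{\mathcal B}$ be the restriction to $\{0,1\}^Z$ of $\rho\,\Phi(H)$, where $\Phi(h)=\int_0^h(e^{-u}-\theta)_+\,du$. Subscripts $u,v$ on $H$ and $Q$ denote the derivatives $\rho\,\partial/\partial x_u$ and $\rho\,\partial/\partial x_v$.

*Few planted sets matter at any point.* Suppose $s\le h_0$. Any $m$ indices satisfy $\sum a_j\le s+\binom m2\delta$. If $m=\lceil\theta^{-2}\rceil$ indices had $a_j\ge\theta$, this would give $s\ge m\theta/2>h_0$. So at most $\theta^{-2}$ indices have $a_j\ge\theta$. The same inequality then gives $\sum_jt_j\le s$.

At most $\theta^{-4}/2$ pairs contribute to $Q$. The product rule yields, almost everywhere,
$$Q\le\varepsilon,\qquad|Q_u|\le2\theta^3,\qquad Q_{uv}\le16\theta^2-\nu(\nu-1)\theta^{-2}.$$
Here $\nu$ counts the $j\in\mathcal B$ with $t_j>0$ and $u,v\in O_j$. The negative term comes from differentiating $b_{jl}^2$ twice. The other terms contribute at most $\theta^{-2}(16\delta^2/\theta^2+16\delta/\theta)$ per pair.

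*The function is a utility.* The gradient of $\Phi(H)$ is Lipschitz and vanishes where $H\ge h_0$. It suffices to bound its derivatives almost everywhere on $\{H<h_0\}$. There, each $j\in\mathcal B$ has $t_j+\psi(t_j)\le H<h_0$. Hence $t_j<1-\theta$ and
$$\psi''(t_j)=(1+\psi'(t_j))^2\le\theta^{-2}.$$

If $\nu=1$, let $\lambda=1+\psi'(t_j)$ for the one counted index. Otherwise let $\lambda=1$. When $\nu\ge2$, the negative term of $Q_{uv}$ cancels all the terms $\psi''(t_j)$. So in every case
$$H_{uv}\le\lambda^2(1+16\theta^2),\qquad H_u,H_v\ge\lambda(1-2\theta^3)>0 .$$
Since $0\le\Phi'(H)\le(1-\theta)e^{-H}$ and $\Phi''(H)=-e^{-H}$,
$$\Phi'H_{uv}+\Phi''H_uH_v\le e^{-H}\lambda^2\big[(1-\theta)(1+16\theta^2)-(1-2\theta^3)^2\big]\le0 .$$
Thus $f_{\mathcal B}$ is monotone and submodular, and it vanishes at $\emptyset$. Moreover,
$$1+\sum_{j\in\mathcal B}\psi'(t_j)\le\prod_{j\in\mathcal B}\frac1{1-t_j}=\exp\sum_{j\in\mathcal B}\big(t_j+\psi(t_j)\big)\le e^H .$$
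The marginals are therefore at most $(1-\theta)(1+2\theta^3)\le1$.

*The two bounds.* For (a), let $t=\min\{t_j,1-\theta\}$. Then $H\ge-\ln(1-t)$, so
$$\Phi(H)\ge t-\theta h_0\ge\min\{a_j,1\}-\theta(2+h_0)\ge\min\{a_j,1\}-\varepsilon .$$
For (b), use $\Phi(H)\le1-e^{-H}$, the subadditivity of $1-e^{-h}$, and $1-e^{-\psi(t)}\le t$. □

*Proof of Theorem 7.* Set $\alpha=1/(8\sqrt T)$, $\varepsilon=\alpha/60$ and $D=\lceil1/\varepsilon\rceil$. Take an alphabet $\Sigma$ of size $\lceil4\varepsilon^{-18}\rceil$, and let $k=\lceil17\,T\varepsilon^{-36}\ln D\rceil$. The ground set is $[k]\times\Sigma\times\{\pm1\}$. A set is independent if it has at most one element in each position $i\in[k]$.

*The terms $\sqrt T$ and $(\beta-\beta_0)T$.* Let $\rho=(\frac12+\alpha)k$. By Hoeffding's inequality, two random words in $\Sigma^k$ agree in more than $\varepsilon^{18}k/2$ positions with probability at most $e^{-\varepsilon^{36}k/8}$. So there are $D^T$ words whose graphs $O_j\subseteq[k]\times\Sigma$ satisfy the hypothesis of Lemma 8. Index them by strings $j\in[D]^T$.

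Draw $j^\star\in[D]^T$ and $\sigma\in\{\pm1\}^k$ uniformly. Let $\mathcal B_t$ consist of the strings that share their first $t$ symbols with $j^\star$. Independently for all $t$ and $i$, let $W_t(i)$ equal $\sigma_i$ with probability $\frac12+\alpha$, and $-\sigma_i$ otherwise. Define
$$f_t(Y)=f_{\mathcal B_t}\big(\{(i,a):(i,a,W_t(i))\in Y\}\big).$$

Consider the base $O=\{(i,a,\sigma_i):(i,a)\in O_{j^\star}\}$. The number of its elements whose sign matches $W_t$ is binomial with mean $\rho$. By Lemma 8(a),
$$\mathbb Ef_t(O)\ge\rho-\sqrt k-\varepsilon k\ge\rho-2\varepsilon k .$$

Given the two values of $\sigma_i$, the laws of $(W_s(i))_{s<t}$ have relative entropy at most $16\alpha^2T=1/4$. By Pinsker's inequality, the player guesses $\sigma_i$ with probability at most $3/4$. So the number $Z_t$ of elements of $Y_t$ whose sign matches $W_t$ satisfies $\mathbb EZ_t\le\rho-\alpha k/2$.

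Given the past, $Y_t$ and $W_t$, the set $\mathcal B_t$ is uniform among $D$ disjoint sets. The sum in Lemma 8(b) therefore has expectation at most $2/D\le2\varepsilon$. Bounding $1-e^{-u}$ by its tangent at $u=1$, we get
$$\mathbb Ef_t(Y_t)\le\beta_0\rho+\frac{\mathbb EZ_t-\rho}e+3\varepsilon k\le\beta_0\rho-\frac{\alpha k}6+3\varepsilon k .$$
Hence $\mathbb E\mathcal R^\beta_T\ge kT\big(\alpha/12+(\beta-\beta_0)/2\big)$, whatever the number of updates.

*The term $T/S$.* If $4S>T$, the preceding bound covers it. Otherwise use $m=4S$ phases of $\lfloor T/m\rfloor$ rounds, followed by zero utilities. Give each phase its own group of $\lfloor k/m\rfloor$ positions. Draw a uniform base $O$, and let the utility count the elements of $Y\cap O$ in the current group.

The base $O$ earns $\mathrm{OPT}=m\lfloor T/m\rfloor\lfloor k/m\rfloor\ge kT/(16S)$. The first set played in a phase has at most a quarter of the value of $O$ in expectation. The expected number of phases containing a later update is at most $S=m/4$. So the player earns at most $\mathrm{OPT}/2$ in expectation, and her regret is at least $(\beta_0-\frac12)kT/(16S)$.

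The worse of the two adversaries proves the theorem. □

Finally, the matroid axioms are essential to the rate $T/S$.

**Proposition 9.** *Let $m=4S+1$ divide $T$. There is a down-closed family of sets of size at most $k$, on $2k=\mathrm{poly}(S)$ elements, for which every player with $\mathbb E\kappa_T\le S$ has $\mathbb E\mathcal R^1_T=\Omega(kT/\sqrt S)$ on some sequence of linear utilities.*

*Proof.* The majority of $m$ fair signs agrees with a given one of them with probability $\frac12+\alpha$, where $\alpha=\Theta(m^{-1/2})$. For vectors $u_1,\dots,u_k,\sigma\in\{\pm1\}^m$, let
$$O_\sigma=\{(i,\operatorname{sign}\langle\sigma,u_i\rangle):i\in[k]\}.$$
By Hoeffding's inequality and a union bound, we can choose $k=O(m^2)$ vectors $u_i$ with the following property. For all $\sigma$, all $j\in[m]$ and $b=\pm1$, the set $O_\sigma$ contains $(\frac12+\alpha b\sigma_j\pm\alpha/8)k$ of the elements $(i,bu_{ij})$. The feasible sets are the subsets of the sets $O_\sigma$.

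Draw $\sigma^\star$ uniformly and use $m$ equal phases. In phase $j$, the utility counts the elements $(i,\sigma^\star_ju_{ij})$. The set $O_{\sigma^\star}$ earns at least $(\frac12+\frac78\alpha)kT$. The first set played in phase $j$ is independent of $\sigma^\star_j$, and later updates raise the term $\alpha\sigma^\star_j\sigma_j$ by at most $2\alpha$. So the player earns in expectation at most
$$\Big(\frac12+\frac\alpha8+\frac{2\alpha S}m\Big)kT\le\Big(\frac12+\frac58\alpha\Big)kT .\qquad\square$$

## 5 CONCLUSION

Up to logarithmic factors, the optimal $(1-1/e)$-regret with $S$ updates over matroids is $k(\sqrt T+T/S)$, and it is attainable in polynomial time. The logarithmic factors in Theorem 6 are large, and we have not tried to minimize them. Their true order is open. It would also be interesting to know whether the online exchange theorem extends to other constraints, such as the intersection of two matroids.

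## References

N. Agarwal, S. Kale, K. Singh, and A. Thakurta. Improved differentially private and lazy online convex optimization. arXiv:2312.11534, 2023.

J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.

G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

W. H. Cunningham. Testing membership in matroid polyhedra. *J. Combin. Theory Ser. B*, 1984.

S. Dobzinski and J. Vondrák. Communication complexity of combinatorial auctions with submodular valuations. *SODA*, 2013.

P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam. The cost of consistency: Submodular maximization with constant recourse. arXiv:2412.02492, 2024.

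J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

S. Fu, Q. Zhang, and D. Tao. A sharp barrier of consistent submodular maximization. arXiv:2609.09986, 2026.

S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

D. Golovin, A. Krause, and M. Streeter. Online submodular maximization under a matroid constraint with application to learning assignments. arXiv:1407.1082, 2014.

N. Harvey, C. Liaw, and T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. *NeurIPS*, 2020.

M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

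M. R. Karimi, A. Krause, S. Lattanzi, and S. Vassilvitskii. Consistent online optimization: Convex and submodular. *AISTATS*, 2019.

N. Merhav, E. Ordentlich, G. Seroussi, and M. Weinberger. On sequential strategies for loss functions with memory. *IEEE Trans. Inf. Theory*, 2002.

G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.*, 2005.

A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, Cambridge University Press, 1992.

U. Sherman and T. Koren. Lazy OCO: Online convex optimization on a switching budget. *COLT*, 2021. Corrected version: arXiv:2102.03803.

M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NIPS*, 2008.

Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*, 2022.
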